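# Lost Sales and the Limits of VC Theory for Inventory Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Ma and Xin showed that under backlogged demand, policies with $T$ non-stationary base-stock levels have generalization error $O(\sqrt{1/N})$ on $N$ demand trajectories, however long the horizon. We show that this guarantee requires every customer to wait. Suppose the lead time is positive and a fraction $\lambda\in(0,1)$ of unmet demand is lost. The best horizon-free bound is then $\exp(-\sqrt{2\log(1/\lambda)\log N})$, up to powers of $\log N$. This is slower than every power of $N$, no matter how small $\lambda$ is. We determine the worst-case generalization error jointly in $T$ and $N$, up to logarithmic factors, and show that the Fat-shattering dimension is quasi-polynomial. The lower bound comes from a tree of nested replenishment cycles, and the upper bound from approximating every policy by a sparse one. When all unmet demand is lost, no vanishing horizon-free bound exists, even for independent demands. If in addition the lead time is at least two and levels are capped at the maximum one-period demand, then every algorithm needs $\Omega(T)$ trajectories to select a near-best base-stock policy.

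## 1. Introduction

Replenishment policies are increasingly chosen by backtesting. A firm replays demand trajectories through a simulator and tunes the policy until the simulated cost is low (Glasserman and Tayur 1995, Madeka et al. 2022, Alvo et al. 2025). Seasonal demand calls for a separate base-stock level in every period, so one would expect overfitting to worsen as the horizon grows.

Xie, Ma and Xin (2024), henceforth XMX, proved that it does not, provided that unmet demand is backlogged. Their guarantee is independent of the horizon, and it allows any fixed lead time and arbitrarily correlated demands. They also observe that their result for a *single* base-stock level carries over to lost sales with lead times. It is natural to hope that their main theorem carries over too, at least when few customers leave. We show that it does not, and we find the guarantee that replaces it.

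The setting is that of XMX with one additional parameter:

- $\mathbf d$ is a bounded demand sequence, and $S=(S^t)$ is a vector of base-stock levels;
- orders arrive after a lead time $L\ge1$;
- a fraction $\lambda$ of the demand that cannot be served on arrival is lost, and the rest is backlogged;
- $R(S)$ is the expected cost per period, over $T$ periods, under an unknown distribution $\mathcal D$;
- $\hat R(S)$ is the corresponding average over $N$ IID trajectories, which are observed without censoring.

We study the Generalization Error $\mathrm{GE}\triangleq\sup_S\{R(S)-\hat R(S)\}$. We also study the Estimation Error (EE), which is the excess risk of a learned policy over the best one in its class.

### 1.1. Theoretical Results—Three Regimes of Generalization

Throughout the paper, logarithms are natural and

$$n\triangleq\min\{T,N\},\qquad \psi(n)\triangleq\exp\left(-\sqrt{2\log(1/\lambda)\log n}\right),\qquad \Psi(T,N)\triangleq\psi(n)\sqrt{n/N}.$$

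For every fixed $L\ge1$, the worst-case expected GE is as follows.

1. **Full backlogging ($\lambda=0$):** $\Theta(\sqrt{1/N})$, by XMX.
2. **Partial backlogging ($0<\lambda<1$):** $\Omega(\Psi/\sqrt{\log n})$ and $O(\Psi\log^2n)$.
3. **Lost sales ($\lambda=1$):** $\Omega(\sqrt{n/N})$ and $O(\sqrt{n\log n/N})$.

Result 2 is our main result. It implies that the number of trajectories needed for an expected GE of $\epsilon$ at all horizons is

$$\exp\left((1+o(1))\,\frac{\log^2(1/\epsilon)}{2\log(1/\lambda)}\right),$$

compared with $\Theta(1/\epsilon^2)$ at $\lambda=0$. For a given large $T$ and small enough $\epsilon$, the number is $T^{1-o(1)}/\epsilon^2$, which is nearly what counting parameters would suggest.

The lower bound in result 2 holds for every estimator of the risk function, not only for $\hat R$. It also bounds the EE of every algorithm in two decision problems that have $O(\sqrt{1/N})$ EE at $\lambda=0$. In the first, each level must lie in a prescribed range. In the second, only the last period's cost counts, and the algorithm may output any policy at all. For lost sales with $L\ge2$, we prove an $\Omega(T)$ sample lower bound for time-averaged costs when the levels are subject only to a common cap.

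### 1.2. Practical Insights and Limitations

Under full backlogging, ordering up to $S^t$ erases the past: the stock available $L$ periods later is $S^t$ minus the demand in between. If some customers leave, that stock also depends on how many left while the order was in transit, and hence on earlier levels. Each order can pass on a fraction $\lambda$ of the influence of earlier decisions. This influence decays geometrically, but the number of decisions that can exert it grows faster than geometrically. A backlog model may therefore approximate costs well and still understate how far a backtest can be overfitted.

Our results are worst-case and asymptotic, with constants that depend on $\lambda$ and $L$. In particular, $\psi(N)$ exceeds $N^{-1/2}$ only when $N>\lambda^{-8}$. The instances for $0<\lambda<1$ use correlated demands. For such $\lambda$, we do not determine the minimax EE when costs are time-averaged *and* levels are unrestricted. It may be smaller than the GE.

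## 2. Literature Review

We first compare our bounds with the closest results, and then describe where the model and techniques come from.

### 2.1. Comparison with Existing Theoretical Results

XMX (Theorem 4 and Corollary 4) bound the Fat-shattering dimension of the inventory level by $O(1/\gamma)$, and deduce an expected GE of $O(\sqrt{1/N})$. They also shatter $\Omega(T)$ sequences with non-stationary policies, but only at margins of order $1/T$. Their lower bound at a constant margin concerns $(s,S)$ policies and is nearly logarithmic in $T$.

Qin, Simchi-Levi and Zhu (2026) prove that the XMX rate is minimax optimal for independent demands. They and Han et al. (2026) also obtain rates under censoring. Qin et al. note that the XMX bound extends to lost sales at zero lead time. Indeed, when $L=0$ the inventory after ordering does not depend on $\lambda$, so a positive lead time is necessary for our lower bounds. To our knowledge, the GE of non-stationary base-stock policies had not been determined for any $\lambda>0$ and $L\ge1$. Table 1 summarizes the comparison.

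**Table 1. Non-stationary base-stock policies with $L\ge1$**

| | Fat-shattering dimension of the inventory level, supremum over $T$ | Worst-case expected GE for $N\ge T$ |
|---|---|---|
| $\lambda=0$ (XMX) | $O(1/\gamma)$ | $\Theta(\sqrt{1/N})$ |
| $0<\lambda<1$ (this paper) | $\exp\left((1+o(1))\frac{\log^2(1/\gamma)}{2\log(1/\lambda)}\right)$ | $\psi(T)\sqrt{T/N}$, up to powers of $\log T$ |
| $\lambda=1$ (this paper) | infinite for $\gamma<1/4$ | $\sqrt{T/N}$, up to $\sqrt{\log T}$ |

### 2.2. Further Related Work

**Lost sales and partial backlogging:** Models in which a fixed fraction of unmet demand is backlogged go back at least to Montgomery et al. (1973). Under lost sales, Janakiraman and Roundy (2004) prove convexity in a stationary base-stock level. Huh et al. (2009), Zhang et al. (2020), and Agrawal and Jia (2022) learn that level online. Amiri et al. (2026) study online regret with lead times and changing demand distributions, which is a different question from generalization across whole trajectories.

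**Techniques:** We take from XMX the reduction from losses to one-period inventory levels, and the idea of looking back to the last order. Our cumulative variables resemble the state transformation of Zipkin (2008), and we differentiate sample paths as in Glasserman and Tayur (1995). That base-stock systems forget their initial state is familiar from Huh et al. (2009); we need a version that holds for arbitrary sequences. Chaining and Assouad's method are standard.

## 3. Model and Preliminaries

There are $T+L$ periods and no fixed ordering cost, and the system starts empty. Demands are scaled so that $\mathbf d\in[0,1]^{T+L}$. The policy class is $\Pi\triangleq[0,H]^{T+L}$ for a constant $H\ge1$; XMX take $H=L+1$. Write $[m]\triangleq\{1,\dots,m\}$.

Period $t$ proceeds as follows.

1. The inventory position $I^t$ is observed, and $q^t=[S^t-I^t]^+$ is ordered.
2. The order $q^{t-L}$ arrives and brings the net inventory to $y^t$.
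3. Demand $d^t$ occurs and the cost $c(y^t-d^t)$ is paid, where $c(x)\triangleq h[x]^++b[-x]^+$ and $h,b\in(0,1]$.
4. The net inventory and the position both fall by the *retained demand*
$$e^t\triangleq(1-\lambda)d^t+\lambda\min\{d^t,[y^t]^+\}.$$

Thus $\lambda=0$ is the model of XMX, and $\lambda=1$ is the standard lost-sales model.

Let $Q^t\triangleq\sum_{s\le t}q^s$ and $E^t\triangleq\sum_{s\le t}e^s$, both zero for $t\le0$. Then $I^t=Q^{t-1}-E^{t-1}$, $y^t=Q^{t-L}-E^{t-1}$, and

$$Q^t=\max\{Q^{t-1},\,S^t+E^{t-1}\},\qquad E^t=E^{t-1}+(1-\lambda)d^t+\lambda\min\{d^t,[Q^{t-L}-E^{t-1}]^+\}.\tag{1}$$

The position after ordering lies in $[0,H]$, so $I^t\in[-1,H]$ and $y^t\in[-L,H]$. The loss is

$$\ell(S,\mathbf d)\triangleq\frac1T\sum_{t=L+1}^{T+L}c(y^t-d^t).$$

All constants, including those hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$, depend only on $\lambda,L,H,h,b$.

### 3.1. Estimation and Generalization Errors

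Let $R(S)\triangleq\mathbb E_{\mathbf d\sim\mathcal D}[\ell(S,\mathbf d)]$ and $\hat R(S)\triangleq\frac1N\sum_i\ell(S,\mathbf d_i)$. Define

$$G(T,N)\triangleq\sup_{\mathcal D}\ \mathbb E\Big[\sup_{S\in\Pi}\{R(S)-\hat R(S)\}\Big].$$

The EE of a policy $\hat\pi$ relative to $\Pi'\subseteq\Pi$ is $R(\hat\pi)-\inf_{S\in\Pi'}R(S)$. A minimizer of $\hat R$ over $\Pi'$ has expected EE at most $G(T,N)$; see XMX, Section 3.1. This applies in particular to every *box*, meaning a subclass $\prod_t[\underline S^t,\overline S^t]$ in which intervals may be single points.

### 3.2. Pseudo$_\gamma$-Dimension, Covering Numbers, and Assouad's Method

For $L<\sigma\le T+L$, let $\mathcal Y^\sigma\triangleq\{y^\sigma(S,\cdot):S\in\Pi\}$.

**Definition 1.** Sequences $\mathbf d_1,\dots,\mathbf d_m$ are *$\gamma$-shattered* by $\mathcal Y^\sigma$ if there are $\tau_1,\dots,\tau_m$ with the following property. For each $A\subseteq[m]$, some $S\in\Pi$ has $y^\sigma(S,\mathbf d_i)>\tau_i+\gamma$ for $i\in A$, and $y^\sigma(S,\mathbf d_i)\le\tau_i-\gamma$ for $i\notin A$. The largest such $m$ is the Pseudo$_\gamma$-dimension, or Fat-shattering dimension, $\mathrm P_\gamma\text{-dim}(\mathcal Y^\sigma)$.

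Given $N$ sequences, a *$\gamma$-cover* is a set of policies that contains, for each $S\in\Pi$, some $S'$ with $\max_i|y^\sigma(S,\mathbf d_i)-y^\sigma(S',\mathbf d_i)|\le\gamma$. Let $\mathcal N(\gamma)$ be the size of a smallest $\gamma$-cover, maximized over $\sigma$ and the $N$ sequences.

The next bound is obtained by applying three standard results to each period, as in XMX. They are symmetrization and contraction (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.9), and Dudley's entropy integral in the form of Srebro et al. (2010).

**Proposition 1.** *For every $\alpha\in[0,H+L]$,*

$$G(T,N)\le8\alpha+\frac{24}{\sqrt N}\int_\alpha^{H+L}\sqrt{\log\mathcal N(\gamma)}\,d\gamma.$$

*The same bound holds with $R$ and $\hat R$ interchanged, and when the loss is the cost of a single period.*

We use Assouad's method (see Tsybakov 2009, Chapter 2) in the following form.

**Proposition 2.** *Let $m\le N$, $p_0\in(0,1/2]$, $p_1,\dots,p_m\in[p_0,1-p_0]$, and $\varepsilon=(p_0/4)\sqrt{m/N}$. For $\omega\in\{-1,1\}^m$, an observation consists of a uniform index $i\in[m]$ and a bit that equals 1 with probability $p_i+\omega_i\varepsilon$. Every estimator $\hat v\in[0,1]^m$ based on $N$ IID observations satisfies*

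$$\max_\omega\ \mathbb E\Big[\frac1m\sum_{i:\omega_i=1}\hat v_i+\frac1m\sum_{i:\omega_i=-1}(1-\hat v_i)\Big]\ge\frac14.$$

*Proof.* If two sign vectors differ only at $i$, the KL divergence between the laws of the data is at most

$$\frac Nm\cdot\frac{4\varepsilon^2}{(p_i-\varepsilon)(1-p_i+\varepsilon)}\le\frac{p_0^2/4}{3p_0/8}\le\frac13.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. The expected errors in coordinate $i$ under the two vectors therefore sum to at least $1/2$. Average over $\omega$ and $i$. $\square$

## 4. Theoretical Results

Sections 4.1 and 4.2 give the lower and upper bounds for $0<\lambda<1$. Section 4.3 treats $\lambda=1$.

### 4.1. Partial Backlogging: Lower Bound

We construct $\Omega(T)$ demand sequences, each of which retrieves a different base-stock level and keeps a scaled copy of it until the end of the horizon.

**Theorem 1.** *Let $0<\lambda<1$, $m\ge2$, and $T\ge10mL$. There exist an integer $k\ge1$ and a number $a>0$ with*

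$$a\lambda^k\gtrsim\psi(m)/\sqrt{\log m},$$

*a box $\{S(\xi):\xi\in[0,a]^m\}$, and sequences $\mathbf d_1,\dots,\mathbf d_m$ such that, for all $\xi$, all $i$, and all $t>10mL$,*

$$y^t(S(\xi),\mathbf d_i)=\begin{cases}\lambda^k\xi_i,&k\text{ even},\\ \lambda^k(a-\xi_i),&k\text{ odd}.\end{cases}$$

**Proof of Theorem 1.** Divide time into *rounds* of $L$ periods. In this construction, a round has a nonzero level only in its first period and a nonzero demand only in its last. Suppose a round has level $S$ and demand $d$, and starts with $I^t=y^t=y\ge0$. No order is placed after its first period, and the net inventory equals $y$ until the demand occurs. The next round starts with net inventory and position both equal to

$$y'=\max\{S,y\}-d+\lambda[d-y]^+.\tag{2}$$

*Parameters.* Let $k$ be the smallest integer with $\prod_{r=1}^k\lceil2\lambda^{-r}\rceil\ge m$. Define branching numbers $\beta_r$ and their products $m_r\triangleq\beta_1\cdots\beta_r$, with $m_0=1$, by

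$$\beta_r\triangleq\lceil2\lambda^{-r}\rceil\quad(r<k),\qquad\beta_k\triangleq\lceil m/m_{k-1}\rceil.$$

Then $2\le\beta_r\le3\lambda^{-r}$ and $m_{k-1}<m\le m_k\le2m$. Set

$$a\triangleq\frac{\lambda}{4k},\qquad a_r\triangleq\lambda^ra,\qquad u_0\triangleq a,\qquad u_r\triangleq u_{r-1}+\beta_ra_{r-1},$$

so that $u_k\le a(1+3k/\lambda)\le1$. Let $v_0(x)\triangleq x$ and $v_r(x)\triangleq\lambda(a_{r-1}-v_{r-1}(x))$. Then $v_r(x)$ equals $\lambda^rx$ for even $r$ and $\lambda^r(a-x)$ for odd $r$. It maps $[0,a]$ onto $[0,a_r]$.

*Blocks.* We define a *block of height $r$* by induction. It is a string of rounds with levels at most $u_r$. Of these levels, $m_r$ are free parameters in $[0,a]$ and the rest are fixed. For each free parameter $\xi_i$, there is a demand string that takes an entering inventory of 1 to an exiting inventory of $v_r(\xi_i)$, whatever the other parameters are.

A block of height 0 has two rounds, with levels $(0,\xi_i)$. By (2), the demands $(1,0)$ take the inventory from 1 to 0 and then to $\xi_i$.

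A block of height $r\ge1$ consists of $\beta_r$ blocks of height $r-1$, each followed by a *lifting round*. It ends with a *closing round* of level 0. The $j$-th lifting round has level $g_j+a_{r-1}$, where

$$g_j\triangleq u_{r-1}+(\beta_r-j)a_{r-1}.$$

For a parameter $\xi_i$ in the $j$-th sub-block, use the following demands.

1. Demand is zero before sub-block $j$. The inventory stays at 1, because no level exceeds 1.
2. In sub-block $j$, use the demand string of $\xi_i$. The inventory becomes $v_{r-1}(\xi_i)\le a_{r-1}$.
3. In lifting round $j$, demand is $a_{r-1}$. By (2), the inventory becomes $g_j+v_r(\xi_i)$.
4. Demand is then zero until the closing round. All later levels in the block are at most $g_j$, so the inventory does not change.
5. In the closing round, demand is $g_j$. This leaves $v_r(\xi_i)$, as required.

*The instance.* The policy $S(\xi)$ has one round of level 1, then a block of height $k$, and then zero levels. Free parameters beyond the first $m$ are set to zero. The sequence $\mathbf d_i$ follows the demand string of $\xi_i$ inside the block and is zero elsewhere. Its inventory after the block stays at $v_k(\xi_i)$.

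The number of rounds in a block satisfies $\mathrm{len}_0=2$ and $\mathrm{len}_r=\beta_r(\mathrm{len}_{r-1}+1)+1$. Since $\beta_r\ge2$, induction gives

$$\mathrm{len}_r\le5m_r-3.\tag{3}$$

The block therefore ends by round $10m-2$. Finally, $m>m_{k-1}\ge\lambda^{-(k-1)^2/2}$, so $k-1\le\sqrt{2\log m/\log(1/\lambda)}$. Hence $\lambda^{k-1}\ge\psi(m)$ and $a\gtrsim1/\sqrt{\log m}$. $\square$

The lifting round is the only step that uses lost demand. Each lift shrinks the stored value by a factor $\lambda$, which allows the lifting levels at the next height to be packed more closely. Thus $k$ lifts reach about $\lambda^{-k^2/2}$ parameters while losing only a factor $\lambda^k$. This trade-off produces $\psi$.

**Corollary 1 (Proved in Section EC.1).** *Let $0<\lambda<1$. There exist constants $c_0>0$ and $n_0$ such that the following hold for $n\ge n_0$, with $\Delta\triangleq c_0\Psi(T,N)/\sqrt{\log n}$.*

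*(i) There is a box $\Pi'$ such that every algorithm with output in $\Pi'$ has expected EE at least $\Delta$ relative to $\Pi'$, for some $\mathcal D$.*

*(ii) $G(T,N)\ge\Delta$. Moreover, every estimator $\tilde R$ of the risk function has $\mathbb E[\sup_{S\in\Pi}|\tilde R(S)-R(S)|]\ge\Delta/2$, for some $\mathcal D$.*

*(iii) Suppose the loss is the cost of period $T+L$ alone. Every algorithm, even one that outputs an arbitrary non-anticipating policy, has expected EE at least $\Delta$ relative to $\Pi$, for some $\mathcal D$.*

### 4.2. Partial Backlogging: Upper Bound

We now show that the tree in Theorem 1 is essentially the worst case. For any single period, a policy can be replaced by one whose number of nonzero levels does not depend on $T$.

**Theorem 2 (Proved in Section EC.3).** *Let $0<\lambda<1$. There exists a constant $C\ge2$ such that for every $k\ge1$, period $\sigma$, and $S\in\Pi$, some $\tilde S\in\Pi$ has at most*

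$$M_k\triangleq(Ck)^k\lambda^{-k^2/2}$$

*nonzero levels, all in periods $1,\dots,\sigma-L$, and satisfies*

$$|y^\sigma(S,\mathbf d)-y^\sigma(\tilde S,\mathbf d)|\le Ck^2\lambda^k\qquad\text{for all }\mathbf d\in[0,1]^{T+L}.$$

The proof starts from the fact that the level used by the most recent order is at least every level since. Looking backward from a given period, the candidates for that order form a monotone staircase, which has at most $H/\delta$ steps at resolution $\delta$. We keep those steps and look backward again from each of them. At depth $r$, errors are damped by $\lambda^r$, so a resolution of $H\lambda^{k-r}$ suffices. The numbers of steps multiply to about $\lambda^{-k^2/2}$.

Specifying where the nonzero levels lie would still cost a factor of $\log T$. We remove this factor by merging periods that the sample can barely distinguish.

**Corollary 2 (Proved in Section EC.4).** *Let $0<\lambda<1$. For $n\ge n_0$,*

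$$\frac{\Psi(T,N)}{\sqrt{\log n}}\ \lesssim\ G(T,N)\ \lesssim\ \Psi(T,N)\log^2n.$$

*For $N\ge n_0$, we have $\psi(N)/\sqrt{\log N}\lesssim\sup_TG(T,N)\lesssim\psi(N)\log^2N$. Moreover, as $\gamma\to0$,*

$$\log\sup_{T,\sigma}\mathrm P_\gamma\text{-dim}(\mathcal Y^\sigma)=\frac{\log^2(1/\gamma)}{2\log(1/\lambda)}+O\big(\log(1/\gamma)\log\log(1/\gamma)\big).$$

The upper bound is proved through Proposition 1, so it also covers two-sided deviations and one-period losses. All three parts of Corollary 1 are therefore tight up to a factor $O(\log^{5/2}n)$.

### 4.3. Lost Sales

When $\lambda=1$, an order need not damp the past at all. Two consecutive stockouts at the same level $S$ send the inventory from $y$ to $S-y$ and back to $y$. A stored value can then be carried past arbitrarily many parameters unchanged.

**Theorem 3 (Proved in Section EC.5).** *Let $\lambda=1$. For $\gamma<1/4$, we have $\mathrm P_\gamma\text{-dim}(\mathcal Y^{T+L})\ge\lfloor T/(4L)\rfloor$. For $n\ge n_0$,*

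$$\sqrt{n/N}\ \lesssim\ G(T,N)\ \lesssim\ \sqrt{n\log n/N}.$$

*The lower bound is attained with demands that are independent across time.*

Our last result bounds the EE for time-averaged costs without any period-specific restriction on the levels.

**Theorem 4 (Proved in Section EC.6).** *Let $\lambda=1$, $L\ge2$, and $H=1$. There exist constants $c_1>0$ and $T_0$ such that the following holds for $T\ge T_0$ and $N\le c_1T$. Every algorithm with output in $\Pi$ has expected EE at least $c_1$ relative to $\Pi$, for some $\mathcal D$.*

Under full backlogging, the same class has expected EE $O(\sqrt{1/N})$. The difficulty in Theorem 4 is that the learner can spend a few periods, at negligible average cost, trying to correct its inventory after demand has revealed which state is preferable. The proof exhibits two demand patterns for which every such reaction by a base-stock policy moves stock in the wrong direction.

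---

# Electronic Companion: Missing Proofs

## EC.1. Proof of Corollary 1

Apply Theorem 1 with $m=\lfloor h\lambda^2n/(100L)\rfloor$, which is at least 2 for large $n$. Since $\psi$ is decreasing,

$$a\lambda^k\sqrt{m/N}\gtrsim\Psi(T,N)/\sqrt{\log n}.\tag{4}$$

**Part (i).** Modify the box by giving the round just after the top block the fixed level $a_k$. For each $i$, form two sequences.

- The first is $\mathbf d_i$ without the closing demand of the top block. Its inventory stays at $g_j+v_k(\xi_i)$ until the end, because $g_j\ge a\ge a_k$.
- The second is $\mathbf d_i$ with demand $a_k$ in the extra round. By (2), its inventory from then on is $\lambda(a_k-v_k(\xi_i))$.

On either sequence, each $y^t$ is an affine function of $\xi_i$ alone, and $y^t-d^t$ does not change sign as $\xi_i$ varies. The loss is therefore affine in $\xi_i$. We estimate its slope.

Up to and including the extra round, the inventory has slope $\pm\lambda^r$ in at most $\mathrm{len}_r$ rounds, for $r=0,\dots,k$, and slope zero in the others. For $1\le r<k$ we have $\lambda^rm_r\ge2\lambda^{r-1}m_{r-1}$. By (3), the contribution of these rounds to the slope of $T\ell$ has absolute value at most

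$$5L\sum_{r=0}^k\lambda^rm_r\le5L(2\lambda^{k-1}m+2\lambda^km)\le20Lm\lambda^{k-1}\le\tfrac15h\lambda^{k+1}T.$$

Between $0.9T$ and $T$ periods remain. Each contributes $h(-\lambda)^k$ on the first sequence and $h(-\lambda)^{k+1}$ on the second. The two slopes of $\ell$ thus have opposite signs. Denote them by $\kappa_i>0$ and $-\kappa_i'<0$. Both $\kappa_i$ and $\kappa'_i$ lie in $[h\lambda^{k+1}/2,\ 2h\lambda^k]$.

Use Proposition 2 with $p_i=\kappa_i'/(\kappa_i+\kappa_i')$ and $p_0=\lambda/5$, where bit 1 selects the sequence with positive slope. Then

$$R(S(\xi))=\text{const}+\frac\varepsilon m\sum_i\omega_i(\kappa_i+\kappa_i')\xi_i,$$

where the constant does not depend on $\xi$. Taking $\hat v=\hat\xi/a$ shows that the expected EE is at least $\varepsilon h\lambda^{k+1}a/4$ for some $\omega$. Now apply (4).

**Part (ii).** Applying (i) to the minimizer of $\hat R$ over the box gives $G(T,N)\ge\Delta$. For the distributions above, $R$ is minimized over the box at a vertex. The vertex that minimizes $\tilde R$ therefore has EE at most $2\sup_S|\tilde R(S)-R(S)|$, which gives the second claim.

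**Part (iii).** Use the original box and sequences of Theorem 1, with $p_i=b/(h+b)$ and $p_0=\min\{h,b\}/(h+b)$. Given index $i$, the demand is $\mathbf d_i$, except that the last demand is 0 if the bit is 1 and $a_k$ otherwise.

Under a non-anticipating policy, $y^{T+L}$ is independent of the bit given $i$. Projecting $y^{T+L}$ onto $[0,a_k]$ cannot raise the cost. On that interval, the expected cost given $i$ is affine with slope $(h+b)\omega_i\varepsilon$. By Theorem 1, a single base-stock policy attains the better endpoint for every $i$.

Let $a_k\hat v_i$ be the mean projected inventory of the learned policy given $i$. Proposition 2 gives an expected EE of at least $(h+b)\varepsilon a_k/4$ for some $\omega$, and (4) completes the proof. $\square$

## EC.2. Two Sensitivity Lemmas

By (1), the state at time $t$ is $(E^{t-1},Q^{t-L},\dots,Q^{t-1})$. For a perturbation of this state, let $w^t$ be its largest coordinate minus its smallest. The resulting perturbation of $y^t$ is at most $w^t$ in absolute value.

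**Lemma 1.** *For every $\lambda\in[0,1]$, $\ |y^t(S,\mathbf d)-y^t(S',\mathbf d')|\le\|S-S'\|_1+\|\mathbf d-\mathbf d'\|_1$.*

*Proof.* Write $\delta$ for differences between the two systems. By (1), $\delta Q^t$ lies between $\delta Q^{t-1}$ and $\delta E^{t-1}+\delta S^t$. Also,

$$\delta E^t=(1-\lambda\alpha)\,\delta E^{t-1}+\lambda\alpha\,\delta Q^{t-L}+\alpha'\,\delta d^t$$

for some $\alpha,\alpha'\in[0,1]$. Hence $w^{t+1}\le w^t+|\delta S^t|+|\delta d^t|$, and $w^1=0$. $\square$

Call $t$ an *order period* if $q^t>0$. Call an order period *fresh* if there is no order in periods $t-L+1,\dots,t-1$. Given $\sigma$, list the order periods in $[\sigma-L]$ backward as $t_0>t_1>\cdots$. Let $f_j$ be the number of fresh periods among $t_0,\dots,t_{j-1}$. Let $\rho\triangleq1-(1-\lambda)^L$.

**Lemma 2.** *Let $0<\lambda<1$ and fix $\mathbf d$. Let $S(\theta)$ be a continuous path in $\Pi$ with finitely many linear pieces, and let a dot denote $d/d\theta$. For all but finitely many $\theta$,*

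$$|\dot y^\sigma|\le\sum_j|\dot S^{t_j}|\min\{\lambda^{f_j},\rho^{j/L}\},$$

*where $t_j$ and $f_j$ refer to the policy $S(\theta)$.*

*Proof.* All variables are continuous and piecewise linear in $\theta$. Discard their breakpoints, and the points at which a non-constant piece of some $y^t$ equals 0 or $d^t$. At the remaining points, let $\alpha^t\triangleq\mathbb I\{0<y^t<d^t\}$. Differentiating (1) gives

$$\dot Q^t=\begin{cases}\dot E^{t-1}+\dot S^t,&q^t>0,\\ \dot Q^{t-1},&q^t=0,\end{cases}\qquad\dot E^t=(1-\lambda\alpha^t)\dot E^{t-1}+\lambda\alpha^t\dot Q^{t-L}.$$

This recursion is linear, and inputs after period $\sigma-L$ do not affect $\dot y^\sigma$. It suffices to treat the single input $\dot S^{t_j}=1$. Then $w^{t_j+1}=1$. Afterward $w^t$ is non-increasing, because new coordinates are convex combinations of old ones.

Let $s>t_j$ be an order period. Let $X$ be the smallest interval containing the coordinates of the perturbation at time $s$. Set $\mu\triangleq\dot E^{s-1}\in X$ and $\nu\triangleq\alpha^s+\dots+\alpha^{s+L-1}$. For $s\le t<s+L$ we have $\dot Q^{t-L}\in X$. Therefore $\dot E^{s-1},\dots,\dot E^{s+L-1}$ all lie in the interval

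$$(1-\lambda)^\nu\mu+\big(1-(1-\lambda)^\nu\big)X.$$

Since $\dot Q^s=\mu$, each of $\dot Q^s,\dots,\dot Q^{s+L-1}$ equals one of these values. Hence

$$w^{s+L}\le\big(1-(1-\lambda)^\nu\big)w^s\le\rho\,w^s.$$

If $s$ is fresh, nothing is delivered in periods $s+1,\dots,s+L-1$. A period with $\alpha^t=1$ ends with net inventory $(1-\lambda)(y^t-d^t)<0$, and the inventory stays negative until the next delivery. So $\nu\le1$, and $w^{s+L}\le\lambda w^s$.

Fresh periods are at least $L$ apart, and so are $t_0,t_L,t_{2L},\dots$. In either family, the windows $[s,s+L)$ are disjoint and satisfy $s+L\le\sigma$. Multiplying the contractions gives $w^\sigma\le\lambda^{f_j}$ and $w^\sigma\le\rho^{\lceil j/L\rceil}$. $\square$

## EC.3. Proof of Theorem 2

Let $J$ be the smallest positive integer with

$$\sum_{j\ge J}\rho^{j/L}\le\lambda^k.\tag{5}$$

Since $\rho<1$, we have $J\lesssim k$. Levels after period $\sigma-L$ do not affect $y^\sigma$, so we set them to zero.

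**Construction.** Let $S_0\triangleq S$, $t_*\triangleq\sigma-L+1$, $A_{-1}\triangleq\{t_*\}$, and $\delta_r\triangleq H\lambda^{k-r}$. For $r=0,\dots,k-1$, define

$$B_r\triangleq A_{r-1}\cup\Big\{\max\{t<u:S_r^t\ge i\delta_r\}\ :\ u\in A_{r-1},\ i=1,\dots,\lfloor H/\delta_r\rfloor\Big\},$$

$$A_r\triangleq\{s\ge1:\ 0\le t-s<JL\text{ for some }t\in B_r\},$$

omitting maxima of empty sets. Let $B_k\triangleq A_{k-1}$. For $r=0,\dots,k$, *stage $r$* produces the policy

$$S_{r+1}^t\triangleq\begin{cases}S_r^t,&t\in B_r,\\ [S_r^t-\delta_r]^+,&t\notin B_r.\end{cases}$$

The sets are nested: $A_{-1}\subseteq B_0\subseteq A_0\subseteq\dots\subseteq A_{k-1}=B_k$. Since $\delta_k=H$, the policy $\tilde S\triangleq S_{k+1}$ vanishes outside $B_k$. Also, $|A_r|\le JL(1+\lambda^{r-k})|A_{r-1}|$. For a suitable $C$, this gives

$$|B_k|\le(2JL)^k\lambda^{-k(k+1)/2}\le M_k.$$

**Error of one stage.** Fix $\mathbf d$ and a stage $p\in\{0,\dots,k\}$. For $\theta\in[0,\delta_p]$, let $V=V(\theta)$ equal $S_p^t$ on $B_p$ and $[S_p^t-\theta]^+$ elsewhere. This path runs from $S_p$ to $S_{p+1}$.

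*Claim A. Let $0\le r<p$, $u\in A_{r-1}$, and $t<u$. If $V^t>0$ and $V^t\ge V^s$ for all $t<s<u$, then $t\in B_r$.*

Suppose $t\notin B_r$. Since $V\le S_{r+1}$, we have $0<V^t\le S_r^t-\delta_r$. Let $i=\lfloor S_r^t/\delta_r\rfloor\ge1$, and let $s$ be the last period before $u$ with $S_r^s\ge i\delta_r$. Then $s\ge t$ and $s\in B_r$, so $s>t$. Levels in $B_r$ are unchanged from stage $r$ onward. Hence

$$V^s=S_r^s\ge i\delta_r>S_r^t-\delta_r\ge V^t,$$

which is a contradiction.

*Claim B. Let $t_j$ and $f_j$ refer to $V$. If $j<J$, $V^{t_j}>0$, and $f_j=r<p$, then $t_j\in A_r$.*

We use strong induction on $r$. Let $i\le j$ be the smallest index with $f_i=r$ and $V^{t_i}>0$. Let $u$ be the first order period in $(t_i,\sigma-L]$ that has a positive level, or $u=t_*$ if there is none. In the former case, $u=t_{i'}$ with $i'<i$, and the minimality of $i$ gives $f_{i'}<r$, so the induction hypothesis applies. In both cases, $u\in A_{r-1}$.

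Any order strictly between $t_i$ and $u$ raises the position only to zero, and retained demands are nonnegative. In each period $s\in(t_i,u)$, the position after ordering is thus at most $V^{t_i}$. It is also at least $V^s$. Claim A now gives $t_i\in B_r$.

Because $f_i=f_j$, none of $t_i,\dots,t_{j-1}$ is fresh. Therefore $t_i-t_j\le(j-i)(L-1)<JL$, and $t_j\in A_r$. This proves Claim B.

We now apply Lemma 2. Except at finitely many $\theta$, we have $\dot V^t=0$ whenever $V^t=0$ or $t\in B_p$. Since $A_r\subseteq B_p$ for $r<p$, Claim B shows that every term with $j<J$ and $f_j<p$ vanishes. Using (5) for the terms with $j\ge J$,

$$|\dot y^\sigma|\le J\lambda^p+\lambda^k\le(J+1)\lambda^p.$$

Stage $p$ thus changes $y^\sigma$ by at most $(J+1)\lambda^p\delta_p=(J+1)H\lambda^k$. The total over the $k+1$ stages is $O(k^2\lambda^k)$. $\square$

## EC.4. Proof of Corollary 2

Only the first $T$ levels matter. Rounding them down to multiples of $\gamma/T$ and applying Lemma 1 gives, for every $\lambda$,

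$$\log\mathcal N(\gamma)\le T\log(1+HT/\gamma).\tag{6}$$

At coarser scales we use the following bound.

**Lemma 3.** *Let $0<\lambda<1$. There is a constant $C'$ such that, with $\gamma_k\triangleq C'k^2\lambda^k$, we have $\log\mathcal N(\gamma_k)\lesssim M_k\log(nM_k)$ for all $k\ge1$.*

*Proof.* Fix $\sigma$ and the sample, and let $\eta\triangleq\lambda^k/M_k$. Note that $k\le M_k$ and $\lambda^{-k}\le M_k^2$. By Theorem 2, it suffices to cover the policies with at most $M_k$ nonzero levels. By Lemma 1, rounding those levels down to multiples of $\eta$ costs at most $\lambda^k$. If the nonzero levels lie in a fixed set $P$ of periods, there are at most $(1+|P|H/\eta)^{M_k}$ rounded policies. Taking $P=[T]$ proves the lemma when $n=T$.

For $n=N$, we move the nonzero levels into a set $P$ that depends only on the sample. With $J$ as in (5), define

$$W\triangleq\frac{(J+1)(H+1)}{1-\lambda},\qquad D_i(t)\triangleq\sum_{s=t}^{\sigma-L}d_i^s.$$

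Mark $t\in[\sigma-L]$ if $D_i(t+1)<g\eta\le D_i(t)$ for some $i\in[N]$ and some integer $1\le g\le\lceil W/\eta\rceil$. Partition $[\sigma-L]$ into *cells*, namely the marked singletons and the maximal unmarked intervals. Let $P$ contain the last $L$ periods of every cell, or the whole cell if it is shorter. Then

$$|P|\le L(2N\lceil W/\eta\rceil+1),\qquad\text{so}\qquad\log(1+|P|H/\eta)\lesssim\log(NM_k).$$

To *compress* a cell $[u,v]$ of length greater than $L$, put the largest level on $[u,v-L+1]$ in period $v-L+1$, and set the levels on $[u,v-L]$ to zero. Compress all such cells. This changes at most $M_k$ cells and leaves at most $M_k$ nonzero levels, all in $P$. It remains to bound the effect on $y^\sigma$ for each $\mathbf d_i$, which we do in two steps.

First, compress the changed cells with $D_i(v+1)<W$. They are unmarked, so $\mathbf d_i$ has total demand less than $\eta$ on each. If the demand on such a cell were zero, then $E^t$ would be constant on it, and

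$$Q^t=\max\Big\{Q^{u-1},\ E^{u-1}+\max_{u\le s\le t}S^s\Big\}.$$

Compression would then leave the state $(E^v,Q^{v-L+1},\dots,Q^v)$ unchanged. So delete these demands, compress, and restore the demands. By Lemma 1, $y^\sigma$ changes by at most $2M_k\eta=2\lambda^k$.

Second, any remaining changed cells lie in an interval $[1,v]$ with $D_i(v+1)\ge W$. Under any policy in $\Pi$, the total quantity ordered in periods $v+1,\dots,\sigma-L$ is

$$I^{\sigma-L+1}-I^{v+1}+\sum_{t=v+1}^{\sigma-L}e^t\ \ge\ (1-\lambda)W-(H+1)\ =\ J(H+1).$$

No order exceeds $H+1$, so at least $J$ orders are placed in these periods. Apply Lemma 2 and (5) along the line segment between the policies before and after the remaining compressions. Only terms with $j\ge J$ appear, so $y^\sigma$ changes by at most $H\lambda^k$. $\square$

**Generalization error.** The lower bound is Corollary 1. For the upper bound, let $k$ be the largest integer with $M_k\le n$, and set $\gamma_0\triangleq H+L$. For each $\gamma\ge\gamma_k$, apply Lemma 3 with the smallest $r\ge1$ such that $\gamma_r\le\gamma$. This gives

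$$\int_{\gamma_k}^{H+L}\sqrt{\log\mathcal N(\gamma)}\,d\gamma\ \lesssim\ \sum_{r=1}^k\gamma_{r-1}\sqrt{M_r\log n}\ \lesssim\ \gamma_k\sqrt{n\log n}.$$

The last step holds because $\gamma_{r-1}\lesssim\gamma_r$, and the ratio of consecutive terms of $\gamma_r\sqrt{M_r}$ tends to infinity.

If $N\le T$, use Proposition 1 with $\alpha=\gamma_k$. If $N>T$, use $\alpha=0$. In that case, (6) and $1/\gamma_k\lesssim n^2$ bound the integral over $(0,\gamma_k)$ by $O(\gamma_k\sqrt{n\log n})$. In both cases,

$$G(T,N)\lesssim\gamma_k\sqrt{n\log n/N}.$$

Write $\Lambda\triangleq\log(1/\lambda)$. Since $M_{k+1}>n$,

$$\big((k+1)\Lambda+\log(C(k+1))\big)^2\ge2\Lambda\log M_{k+1}>2\Lambda\log n.$$

Hence $\lambda^{k+1}\le C(k+1)\psi(n)$. Also, $M_k\le n$ gives $k\lesssim\sqrt{\log n}$. Therefore $\gamma_k\lesssim\psi(n)\log^{3/2}n$, which proves the upper bound.

The bounds on $\sup_TG(T,N)$ follow because $\sqrt n\,\psi(n)$ is eventually increasing. Horizons $T<n_0$ contribute only $O(1/\sqrt N)$, by (6) and Proposition 1.

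**Dimension.** The sequences of Theorem 1 are $\gamma$-shattered whenever $a\lambda^k>2\gamma$. This holds for an $m$ with

$$\sqrt{2\Lambda\log m}=\log(1/\gamma)-O(\log\log(1/\gamma)),$$

which gives the lower bound.

Conversely, suppose $m$ sequences are $\gamma$-shattered. Any two of the $2^m$ shattering policies differ by more than $2\gamma$ on some sequence, so a $\gamma$-cover has at least $2^m$ elements. Let $k$ be the smallest positive integer with $\gamma_k\le\gamma$. Then $k\Lambda=\log(1/\gamma)+O(\log\log(1/\gamma))$. Lemma 3 with $N=m$ gives $m\lesssim M_k\log(mM_k)$, and hence $m\lesssim M_k\log M_k$. Substituting $\log M_k=k^2\Lambda/2+k\log(Ck)$ completes the proof. $\square$

## EC.5. Proof of Theorem 3

The upper bound follows from (6) and Proposition 1 when $T\le N$, and from boundedness of the loss otherwise.

**Construction.** For $\lambda=1$, equation (2) reads $y'=\max\{S,y\}-\min\{y,d\}$. Let $m\le T/(4L)$. Begin with one round of zero level and zero demand, followed by $m$ *slots*. Slot $i$ consists of two rounds, both with level $S=1/2+\xi_i$, where $\xi_i\in[0,1/2]$. After the slots, all levels and demands are zero. A slot has one of two demand patterns.

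- A *pass* has demands $(1,1)$. It sends $y\in[0,1/2]$ to $S-y$ and back to $y$. Its cost is $(L-1)hS+b(2-S)$, which does not depend on $y$.
- A *read* has demands $(1,1/2)$. It sends $y=0$ to $S$ and then to $\xi_i$. Its cost exceeds that of a pass by $(h+b)\xi_i-b/2$.

Let $\mathbf d_i$ read slot $i$ and pass all others. Its final inventory is $\xi_i$, which proves the bound on the dimension. Moreover,

$$\ell(S(\xi),\mathbf d_i)=g(\xi)+\kappa\xi_i,\qquad\kappa=\frac{h+b+h(T-2mL)}T\ge\frac h2,$$

where $g$ is bounded by a constant and does not depend on $i$.

**Independent demands.** Take $m=\lfloor n/(4L)\rfloor$, and let each slot be a read independently with probability $1/m$. Only one demand per slot is random, so demands are independent across time. Each $\mathbf d_i$ has probability $p=\frac1m(1-\frac1m)^{m-1}\in[\frac1{em},\frac1m]$.

Let $N_i$ be the number of samples equal to $\mathbf d_i$. Choose $\xi_i=1/2$ if $N_i<Np$, and $\xi_i=0$ otherwise. Given $(N_i)$, the other samples are IID from $\mathcal D$ conditioned to avoid $\{\mathbf d_1,\dots,\mathbf d_m\}$. Let $\bar\ell(\xi)$ be the mean loss under that conditional law. Then

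$$\mathbb E\big[R(S(\xi))-\hat R(S(\xi))\mid(N_i)\big]=\frac\kappa2\sum_i\Big[p-\frac{N_i}N\Big]^++\Big(mp-\sum_i\frac{N_i}N\Big)\big(g(\xi)-\bar\ell(\xi)\big).$$

The second term has expected absolute value $O(1/\sqrt N)$. For the first, Theorem 1 of Berend and Kontorovich (2013) states that $\mathbb E|N_i-Np|\ge\sqrt{Np(1-p)/2}$ whenever $p\in[1/N,1-1/N]$, which holds here. Since $\mathbb E[Np-N_i]^+=\frac12\mathbb E|N_i-Np|$, the first term has expectation $\Omega(\sqrt{m/N})$. It dominates the second for $n\ge n_0$. $\square$

## EC.6. Proof of Theorem 4

Since $\lambda=1$ and $H=1$, all inventories and one-period costs lie in $[0,1]$, and a unit demand always empties the shelf. Define

$$h'\triangleq(L-1)h>0,\qquad\mu\triangleq\min\{h,b\},\qquad p\triangleq\frac{2\mu}{2\mu+h'},$$

so that $ph'/4=(1-p)\mu/2$.

**The instance.** The opening round and the $m$ slots of Section EC.5 form a *prefix*. It is followed by $\bar r\triangleq\lfloor T/L\rfloor-2m$ rounds, numbered $1,\dots,\bar r$, and then by fewer than $L$ periods without demand. Call a round *early* if its only demand is one unit in its first period. Call it *late* if its only demand is one unit in its last period.

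- The sequence $\mathbf d_{i,0}$ follows $\mathbf d_i$ in the prefix. It is then late in odd rounds and early in even rounds.
- The sequence $\mathbf d_{i,1}$ has the same prefix, with early and late exchanged.
- Two *auxiliary* sequences are early in the odd rounds and in the even rounds, respectively, and have no other demand.

For $\omega\in\{0,1\}^m$, the distribution $\mathcal D_\omega$ gives probability $p/m$ to each $\mathbf d_{i,\omega_i}$ and $(1-p)/2$ to each auxiliary sequence. Draw $\omega$ uniformly.

**A policy that knows $\omega$.** In the prefix, use $\xi_i=\omega_i/2$. Afterward, use level 1 in the first period of each round and level 0 otherwise. On $\mathbf d_{i,\omega_i}$, the rounds then start with inventories $\xi_i,1-\xi_i,\xi_i,\dots$, so one unit is lost every two rounds. The holding cost is zero if $\omega_i=0$, and $h'/2$ per even round if $\omega_i=1$.

On an auxiliary sequence, from round 3 onward, the inventory is 1 at the start of each early round and 0 in the other rounds, so no cost is incurred. Bounding the cost of the slots by $2mL$ gives

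$$T\,\mathbb E\Big[\inf_{S\in\Pi}R(S)\Big]\le p\bar r\Big(\frac{h'}8+\frac b2\Big)+2mL+O(1).\tag{7}$$

**An arbitrary policy.** Fix any $S\in\Pi$, with no restriction on the periods in which it orders. Let $s_r$ be its level in the first period of round $r$.

Fix $i$. In round $r$, one of $\mathbf d_{i,0},\mathbf d_{i,1}$ is late and the other is early. Let $y_r^{\rm la}$ and $y_r^{\rm ea}$ be their respective inventories in the first period of that round. The common prefix gives $y_1^{\rm la}=y_1^{\rm ea}$.

The late sequence empties the shelf in the last period of round $r$. It starts round $r+1$ with only the order placed in the first period of round $r$, when its position was at least $y_r^{\rm la}$. The early sequence starts round $r+1$ with its position after ordering in the first period of round $r$, minus its sales $y_r^{\rm ea}$. That position is at least $\max\{s_r,y_r^{\rm ea}\}$. The two sequences exchange roles in round $r+1$, so

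$$y_{r+1}^{\rm ea}\le[s_r-y_r^{\rm la}]^+,\qquad y_{r+1}^{\rm la}\ge[s_r-y_r^{\rm ea}]^+.$$

By induction, $y_r^{\rm la}\ge y_r^{\rm ea}$ for all $r$. It follows that $y_r^{\rm la}+y_{r+1}^{\rm la}\ge s_r$. The late sequence pays a holding cost of at least $h'y_r^{\rm la}$ in round $r$. The two sequences together therefore pay at least $\frac{h'}2\sum_{r<\bar r}s_r$ for holding.

Next, consider a late round $r$ and the early round after it. Both unit demands must be served from the position after ordering at the start of round $r$, which is at most 1. At least one unit is therefore lost. For each $r<\bar r$, this happens on one of the two sequences, and the pairs of rounds on the same sequence are disjoint. Hence

$$\frac T2\big(\ell(S,\mathbf d_{i,0})+\ell(S,\mathbf d_{i,1})\big)\ge\frac{h'}4\sum_{r<\bar r}s_r+\frac b2(\bar r-1).\tag{8}$$

For each $r<\bar r$, one auxiliary sequence has no demand in round $r$ and is early in round $r+1$. Let $I\ge0$ be its position before ordering at the start of round $r$. Its inventory is $I$ in the last period of round $r$, and $\max\{s_r,I\}$ in the next period. These two periods cost

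$$hI+b(1-\max\{s_r,I\})\ge\mu(1-s_r).$$

The average total cost of the two auxiliary sequences is thus at least $\frac\mu2\sum_{r<\bar r}(1-s_r)$. Weight this bound by $1-p$ and (8) by $p$. By the choice of $p$, the terms in $s_r$ cancel. If $\bar R(S)$ denotes the risk averaged over $\omega$, then

$$T\bar R(S)\ge p(\bar r-1)\Big(\frac{h'}4+\frac b2\Big)\qquad\text{for every }S\in\Pi.\tag{9}$$

**The learner.** At most $N$ indices $i$ appear in the data. Given the data, the bits $\omega_i$ of all other indices are uniform. Since losses lie in $[0,1]$, the learned policy $\hat S$ satisfies $\mathbb E[R(\hat S)]\ge\mathbb E[\bar R(\hat S)]-pN/m$. Combining this with (7) and (9),

$$T\,\mathbb E[\mathrm{EE}]\ge\frac{ph'\bar r}8-2mL-\frac{pTN}m-O(1).$$

Take $m=\lfloor c_2T\rfloor$, with $c_2>0$ small enough that $\bar r\ge T/(2L)$ and $2mL\le ph'T/(64L)$ for large $T$. If $N\le h'm/(64L)$, the expected EE averaged over $\omega$ is at least $ph'/(32L)-O(1/T)$. Some $\omega$ attains this bound, which proves Theorem 4. $\square$
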